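# A Short Proof of the Coding Theorems for Arbitrarily Varying Channels with Causal Side Information at the Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Pereg and Steinberg bounded the capacity of the arbitrarily varying channel with causal side information under input and state constraints. Their results are lower and upper bounds for random codes and a lower bound for deterministic codes. This work gives a short proof of these bounds, and of their equality cases, in the same setting: finite alphabets, average probability of error, a positive input budget, and a zero-cost input letter and state.

A single construction gives both lower bounds. The first moment of its union bound handles random codes, and the $n$th moment handles deterministic codes. The decoder uses two additive scores, each supplied by the minimax theorem. No earlier coding theorem is assumed, and the method of types is not used. The same tools recover the bounds and the dichotomy for the unconstrained degraded broadcast channel.

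## Introduction

A code that is exposed to jamming must work for every state sequence the jammer can afford. The arbitrarily varying channel (AVC) of Blackwell, Breiman and Thomasian [6] models this requirement, and [6] gives its capacity when the encoder and decoder share randomness. Ahlswede [1] showed that the deterministic code capacity has the same value unless it is zero. Ericson [10] and Csiszár and Narayan [9] identified symmetrizability as the obstruction. Input and state constraints were treated in [8, 9], and broadcast channels by Jahn [12].

Pereg and Steinberg [16] (see also [17]) combined constraints with causal side information (SI) at the encoder. For random codes, they prove a compound channel theorem and then apply Ahlswede's Robustification Technique [2] twice. For deterministic codes, they invoke the Csiszár–Narayan theorem [9], and add a large deviations argument, the Elimination Technique [1] and a prefix code.

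The hardest ingredient of that proof is the theorem of [9]. The shortest general treatment of its direct part known to us is by Kosut and Kliewer [14], which is the closest earlier work. Langberg [15] gives a different proof for the binary case. The decoder in [14] compares two codewords by searching for a state sequence with a suitable fourfold joint type, and a separate lemma shows that the comparison is unambiguous. The codebook is then selected by splitting competitors into earlier and later ones, truncating the error terms, and applying a martingale Chernoff bound three times.

In this work, both steps are simplified.

- Two codewords are compared by the sign of $\sum_i d(u_i,v_i,y_i)$, where $d$ is antisymmetric in $u$ and $v$. This rule is automatically unambiguous, and its analysis is one application of Hoeffding's inequality.
- The codebook is selected by expanding the $n$th power of the ordinary union bound.

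We have not found the score $d$ (Lemma 2) in the literature, although separation and duality arguments appear in other positivity criteria [1, 21]. The statement of Lemma 3 is a close variant of [14, Theorem 1]. Its proof here uses a way of counting moments that is familiar from random graphs [13].

The other ingredients are classical. They are Shannon strategies [18], threshold decoding [6], a list followed by pairwise comparisons [9, 14], the backward channel formula for mutual information [3, 5], and converses by Fano's inequality. The minimax theorem is applied to assisted codes, at the level of whole blocks, in [7].

Chapter 1 presents the main theorem, which contains Theorems 10 and 12 of [16]. Chapter 2 presents the broadcast results, namely Theorems 18 and 20 and Corollary 21 of [16]. The proofs are in the appendices. The compound channel results of [16] are neither used nor reproved.

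# Chapter 1. Causal Side Information and Constraints

## 1.1 Definitions and Previous Results

### 1.1.1 Channel Description and Coding

All alphabets are finite, logarithms are to base 2, and $\mathcal P(\mathcal S)$ denotes the set of pmfs on $\mathcal S$. The channel $W(y|x,s)$ is memoryless.

A code of length $n$ with $N$ messages sends $x_i=f_i(m,s^i)$ at time $i$ and estimates $m$ from $y^n$. Its probability of error under the state sequence $s^n$, averaged over the messages, is denoted by $P_{e|s^n}$. In a *random code*, the encoder and decoder also depend on a shared index $\gamma$, independent of the message and the states, and $P_{e|s^n}$ is averaged over $\gamma$ as well.

### 1.1.2 Capacity under Constraints

Let $\phi:\mathcal X\to[0,\infty)$ and $l:\mathcal S\to[0,\infty)$ be cost functions. As in [16], $\phi(x_0)=l(s_0)=0$ for some $x_0$ and $s_0$. Fix $\Omega>0$ and $\Lambda\ge0$. A sequence $s^n$ is *admissible* if $\sum_i l(s_i)\le n\Lambda$, that is, if its empirical distribution lies in
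$$\mathcal Q=\{q\in\mathcal P(\mathcal S):\ \mathbb E_q\,l(S)\le\Lambda\}.$$
Error and cost are linear in the jammer's distribution, so it suffices to consider individual admissible sequences.

The input constraint $\sum_i\phi(x_i)\le n\Omega$ is imposed for every admissible $s^n$, in one of three senses. From weakest to strongest, these are:

- *average*: in expectation over $\gamma$ and the message;
- *per message*: in expectation over $\gamma$, for each message;
- *pointwise*: for each $\gamma$ and each message.

A rate $R$ is achievable if a sequence of codes satisfying the input constraint has $\frac1n\log N\to R$ and $P_{e|s^n}\to0$, uniformly over admissible $s^n$. The supremum of achievable rates is denoted by $\mathbb C$ for deterministic codes and by $\mathbb C^\star$ for random codes.

### 1.1.3 Shannon Strategies and Symmetrizability

Let $\mathcal U$ be the set of all maps $u:\mathcal S\to\mathcal X$, and let $V(y|u,s)=W(y|u(s),s)$. Write $\mathbb E_{p,q}$ for expectation under $(U,S,Y)\sim p(u)q(s)V(y|u,s)$, and set
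$$I(p,q)=I(U;Y),\qquad \phi(p,q)=\mathbb E_{p,q}\,\phi(U(S)).$$

A conditional pmf $J(s|u)$ *symmetrizes* $V$ if
$$\sum_s V(y|u,s)J(s|v)=\sum_s V(y|v,s)J(s|u)\qquad\text{for all }u,v,y.$$
Let $\widetilde\Lambda(p)$ be the minimum of $\sum_{u,s}p(u)J(s|u)l(s)$ over such $J$, or $+\infty$ if there is none. Define
$$\mathcal P^\star=\{p\in\mathcal P(\mathcal U):\phi(p,q)\le\Omega\ \text{ for all }q\in\mathcal Q\},\qquad 
\mathcal P^{\rm det}=\{p\in\mathcal P^\star:\widetilde\Lambda(p)>\Lambda\}.$$
The three rates of [16] are
$$\mathsf R^\star_{low}=\min_{q\in\mathcal Q}\max_{p\in\mathcal P^\star}I(p,q),\qquad
\mathsf R^\star_{up}=\min_{q\in\mathcal Q}\ \max_{p:\,\phi(p,q)\le\Omega}I(p,q),\qquad
\mathsf R_{low}=\min_{q\in\mathcal Q}\sup_{p\in\mathcal P^{\rm det}}I(p,q),$$
with $\mathsf R_{low}=0$ if $\mathcal P^{\rm det}$ is empty.

In [16], the optimization is over a finite auxiliary variable $U'$ and a map $\xi(u',s)$, with $V^\xi(y|u',s)=W(y|\xi(u',s),s)$ in place of $V$. The values are the same. Indeed, replacing $U'$ by the strategy $U=\xi(U',\cdot)$ preserves the input cost. It preserves the mutual information, since $U$ is a function of $U'$ and $U'-U-Y$ is a Markov chain. It cannot decrease $\widetilde\Lambda$, since if $J$ symmetrizes $V$, then $J(s|\xi(u',\cdot))$ symmetrizes $V^\xi$ at the same cost. In particular, $V$ is non-symmetrizable whenever some $V^\xi$ is.

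### 1.1.4 Standard Tools

Besides elementary probability and information inequalities, the main proof uses two facts.

**Minimax theorem** [19]. Let $\mathcal A$ and $\mathcal B$ be nonempty convex subsets of Euclidean spaces, with $\mathcal A$ compact. Let $F:\mathcal A\times\mathcal B\to\mathbb R$ be continuous, convex in the first argument and concave in the second. Then $\min_{\mathcal A}\sup_{\mathcal B}F=\sup_{\mathcal B}\min_{\mathcal A}F$, where the value $+\infty$ is allowed.

**Hoeffding's inequality** [11]. A sum of $n$ independent variables with values in $[-K,K]$ exceeds its mean by $n\delta$ or more with probability at most $e^{-n\delta^2/(2K^2)}$. The same bound holds for the lower tail.

## 1.2 Results

### 1.2.1 Decoding Scores

The first score serves to form a list of candidate messages.

**Lemma 1.** Let $\mathcal K$ be $\mathcal P^\star$ or $\mathcal P^{\rm det}$, and let $0<R<\min_{q\in\mathcal Q}\sup_{p\in\mathcal K}I(p,q)$. There exist a strictly positive $p\in\mathcal K$, a real function $j(u,y)$ and $\delta>0$ such that, for all $q\in\mathcal Q$ and $y\in\mathcal Y$,
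$$\mathbb E_{p,q}\,j(U,Y)\ge R+2\delta,\qquad \phi(p,q)\le\Omega-\delta,\qquad \sum_u p(u)2^{j(u,y)}=1.\tag{1}$$

The second score decides between two candidates.

**Lemma 2.** Let $p$ be strictly positive, with $\widetilde\Lambda(p)>\Lambda$. There exist a real function $d$ with $d(u,v,y)=-d(v,u,y)$, and $\delta>0$, such that
$$\sum_{u,y}p(u)V(y|u,s)\,d(u,v,y)\ \ge\ \Lambda-l(s)+\delta\qquad\text{for all }v\in\mathcal U,\ s\in\mathcal S.\tag{2}$$

Summed along an admissible state sequence, (2) says that a randomly drawn transmitted codeword has an expected lead of at least $n\delta$ over any fixed competitor. This holds even if the states were chosen to favor that competitor. Lemmas 1 and 2 are proved in Appendices A.1 and A.2.

### 1.2.2 Codebook Selection

In the next lemma, $b_{mm}$ stands for the probability that message $m$ fails on its own, and $b_{mk}$ for the probability that message $k$ obstructs it.

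**Lemma 3.** Let $Z_1,\dots,Z_N$ be independent. For each $s^n$ in a subset of $\mathcal S^n$ and all $m,k$, let $b_{mk}(s^n)\in[0,1]$ be a function of $(Z_m,Z_k)$. Suppose that for each such $s^n$, all $m$ and all $k\ne m$,
$$\mathbb E\,b_{mm}\le\alpha,\qquad \mathbb E[b_{mk}\mid Z_m]\le\beta,\qquad \mathbb E[b_{mk}\mid Z_k]\le\eta.$$
Then some realization of $Z_1,\dots,Z_N$ satisfies, for all these $s^n$ simultaneously,
$$\frac1N\sum_{m,k}b_{mk}(s^n)\le|\mathcal S|\,\varepsilon,\qquad\text{where}\quad \varepsilon=\alpha+N\beta+2n\eta+\frac{4n^2}{N}.$$

The proof is in Appendix A.3.

### 1.2.3 The AVC with Causal SI

**Theorem 4.** For the AVC with causal SI of Section 1.1, the following hold under each of the three input constraints.

1. $\mathsf R^\star_{low}\le\mathbb C^\star\le\mathsf R^\star_{up}$.
2. $\mathbb C\ge\mathsf R_{low}$.
3. If $\Omega\ge\max_x\phi(x)$, then $\mathbb C^\star=\mathsf R^\star_{low}=\mathsf R^\star_{up}$. If, in addition, some $V^\xi$ is non-symmetrizable, then $\mathbb C=\mathbb C^\star>0$.

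The proof is in Appendix A.4. Part 2 is slightly stronger than its counterpart in [16], which is stated for the average input constraint and assumes that the largest symmetrizing cost of each $V^\xi$ differs from $\Lambda$.

## 1.3 Example

The scores can be written down for the noisy typewriter of [16]. Here $Y=X+KS \bmod 3$, with $S\in\{1,2\}$, $K\sim\text{Bernoulli}(\theta)$ and no input constraint. Use only the three strategies $s\mapsto u+s \bmod 3$, with $u$ uniform on $\{0,1,2\}$. Under either state, $Y=U+(1+K)S \bmod 3$ is uniform and never equals $U$.

For small $t>0$, let $j(u,y)$ equal $\log 3t$ when $y=u$ and $\log\frac{3(1-t)}2$ otherwise, and let
$$d(u,v,y)=3(\Lambda+1)\big(\mathbf 1\{v=y\}-\mathbf 1\{u=y\}\big).$$
The mean of $j$ is $\log\frac{3(1-t)}2$, and the left side of (2) is $\Lambda+1$. The code of Appendix A.4 therefore gives the bound $\mathbb C\ge\log3-1$ of [16], for all $\theta$ and $\Lambda$.

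# Chapter 2. The Arbitrarily Varying Degraded Broadcast Channel

## 2.1 Definitions

There are no constraints in this chapter. The channel has two outputs, and its marginals satisfy
$$W_2(y_2|x,s)=\sum_{y_1}W_1(y_1|x,s)D(y_2|y_1)$$
for some channel $D$. The encoder sends $x_i=f_i(m_1,m_2,s^i)$, and receiver $r\in\{1,2\}$ estimates $m_r$. The probability that either receiver errs is averaged over message pairs. The closure of the set of achievable rate pairs is denoted by $\mathbb C_B$ for deterministic codes and by $\mathbb C_B^\star$ for random codes.

For finite auxiliary alphabets, let $(U_1,U_2,S)\sim p(u_1,u_2)q(s)$ and $X=\xi(U_1,U_2,S)$. Let $\mathcal R(p,\xi,q)$ be the set of nonnegative pairs with
$$R_1\le I_q(U_1;Y_1|U_2),\qquad R_2\le I_q(U_2;Y_2).$$
With $q$ ranging over $\mathcal P(\mathcal S)$, define
$$\mathsf R_{in}=\bigcup_{p,\xi}\bigcap_q\mathcal R(p,\xi,q),\qquad \mathsf R_{out}=\bigcap_q\bigcup_{p,\xi}\mathcal R(p,\xi,q).$$

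*Condition* $\mathscr T$ of [16] asks for a map $\xi$, a set $\mathcal D$ of pmfs $p$, and a state distribution $q^*$ with two properties. First, restricting the unions to this $\xi$ and to $p\in\mathcal D$ changes neither region. Second, $q^*$ minimizes both mutual informations for every $p\in\mathcal D$.

## 2.2 Results

**Theorem 5.** For the unconstrained arbitrarily varying degraded broadcast channel with causal SI, the following hold.

1. $\mathsf R_{in}\subseteq\mathbb C_B^\star\subseteq\mathsf R_{out}$. Under condition $\mathscr T$, the three regions coincide.
2. $\mathbb C_B=\mathbb C^\star_B$ if $\mathbb C_B$ has nonempty interior, or if $W_2(y_2|\xi'(u_2,s),s)$ is non-symmetrizable for some map $\xi'$.

In particular, condition $\mathscr T$ and such a map $\xi'$ together give $\mathbb C_B=\mathsf R_{in}=\mathsf R_{out}$. The proof is in Appendix B.

# Appendix A. Input and State Constraints: Proofs

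## A.1 Proof of Lemma 1

Let $\mathcal K^\circ$ consist of the strictly positive $p\in\mathcal K$ with $\max_{q\in\mathcal Q}\phi(p,q)<\Omega$. This set is convex, because $\widetilde\Lambda$ is a minimum of linear functions or is identically $+\infty$.

It is also dense in $\mathcal K$. To see this, choose a strictly positive $p_0$ with enough mass on the constant strategy $x_0$ that $\max_q\phi(p_0,q)<\Omega$. For $p\in\mathcal K$, the mixture $p_t=(1-t)p+tp_0$ satisfies $\widetilde\Lambda(p_t)\ge(1-t)\widetilde\Lambda(p)$. Hence $p_t\in\mathcal K^\circ$ for all small $t>0$.

For $p\in\mathcal K^\circ$ and a strictly positive conditional pmf $B(u|y)$, let
$$F(q;p,B)=\sum_{u,s,y}q(s)V(y|u,s)\,p(u)\log\frac{B(u|y)}{p(u)}.$$
This function is linear in $q$. It is jointly concave in $(p,B)$, since $a\log(b/a)$ is jointly concave. Taking $B$ to be a mixture of the posterior $P_{U|Y}$ and the uniform pmf, with weights $1-t$ and $t$, gives $F\ge I(p,q)+\log(1-t)$. Thus $\sup_BF\ge I(p,q)$. By the minimax theorem, the density of $\mathcal K^\circ$ and the continuity of $I$,
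$$\sup_{p,B}\ \min_{q\in\mathcal Q}F=\min_{q\in\mathcal Q}\ \sup_{p,B}F\ \ge\ \min_{q\in\mathcal Q}\sup_{p\in\mathcal K}I(p,q)>R.$$
Choose $(p,B)$ with $\min_qF>R$, set $j(u,y)=\log\frac{B(u|y)}{p(u)}$, and take $\delta$ small. ∎

## A.2 Proof of Lemma 2

For a pmf $\rho(v,s)$ on $\mathcal U\times\mathcal S$ and an antisymmetric $d$, define
$$P_\rho(u,v,y)=p(u)\sum_s\rho(v,s)V(y|u,s),\qquad 
G(\rho,d)=\mathbb E_\rho\,l(S)+\sum_{u,v,y}P_\rho(u,v,y)\,d(u,v,y).$$

If $P_\rho$ is not symmetric in $(u,v)$, then $\sup_dG(\rho,d)=+\infty$, as seen by taking $d$ to be a large multiple of $P_\rho(u,v,y)-P_\rho(v,u,y)$.

If $P_\rho$ is symmetric, its $v$-marginal equals its $u$-marginal $p$, so $\rho(v,s)=p(v)J(s|v)$ for some $J$. Dividing the symmetry relation by $p(u)p(v)$ shows that $J$ symmetrizes $V$. Hence $G(\rho,0)\ge\widetilde\Lambda(p)$.

Thus $\min_\rho\sup_dG\ge\widetilde\Lambda(p)>\Lambda$. Since $G$ is affine in each argument, the minimax theorem gives $d$ and $\delta>0$ with $G(\rho,d)\ge\Lambda+\delta$ for all $\rho$. For the point mass at $(v,s)$, this is (2). ∎

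## A.3 Proof of Lemma 3

Fix $s^n$ and let $T=\sum_{m,k}b_{mk}$. For $0\le r<n$, expand $T^r$ into products of $r$ factors. Each product $\Pi$ depends only on $(Z_a)_{a\in A}$, for a set $A$ of at most $2n$ indices. Condition on these variables. By independence, the terms of one further factor $T$ are bounded as follows.

| Pairs $(m,k)$ | Number of pairs, at most | Conditional mean of $b_{mk}$, at most |
|---|---|---|
| $k\notin A,\ m=k$ | $N$ | $\alpha$ |
| $k\notin A,\ m\ne k$ | $N^2$ | $\beta$ |
| $k\in A,\ m\notin A$ | $2nN$ | $\eta$ |
| $k\in A,\ m\in A$ | $4n^2$ | $1$ |

Hence $\mathbb E[\Pi T]\le N\varepsilon\,\mathbb E\,\Pi$. Summing over $\Pi$ gives $\mathbb E\,T^{r+1}\le N\varepsilon\,\mathbb E\,T^r$, and so $\mathbb E\,(T/N)^n\le\varepsilon^n$. Summing over the state sequences gives
$$\mathbb E\sum_{s^n}\big(T(s^n)/N\big)^n\le(|\mathcal S|\varepsilon)^n.$$
For some realization, the sum is at most $(|\mathcal S|\varepsilon)^n$, and then so is each of its terms. ∎

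## A.4 Proof of Theorem 4

It suffices to prove the lower bounds under the pointwise input constraint and the upper bound under the average one.

### Parts 1 and 2: Lower Bounds

For random codes, let $0<R<\mathsf R^\star_{low}$. Take $p,j,\delta$ from Lemma 1 with $\mathcal K=\mathcal P^\star$, and set $d=0$.

For deterministic codes, let $0<R<\mathsf R_{low}$. Take $p,j$ from Lemma 1 with $\mathcal K=\mathcal P^{\rm det}$, take $d$ from Lemma 2, and use the smaller of the two values of $\delta$.

*Codebook Generation:* Draw $N=\lceil2^{nR}\rceil$ strategy sequences $U^n(m)$, with all letters independent and distributed according to $p$.

*Encoding:* At time $i$, send the value of the strategy $U_i(m)$ at $s_i$. If this would raise the accumulated cost above $n\Omega$, send $x_0$ instead. The encoder is causal and satisfies the pointwise constraint. It makes no replacement when $\sum_i\phi\big(U_i(m)(s_i)\big)\le n\Omega$.

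*Decoding:* Call $m$ a *candidate* if
$$\sum_i j(U_i(m),y_i)\ge n(R+\delta),$$
and say that $m$ *beats* $k$ if
$$\sum_i d(U_i(m),U_i(k),y_i)>0.$$
Output the candidate that beats every other candidate. By antisymmetry, there is at most one. If there is none, output message 1.

*Analysis of Probability of Error:* Fix an admissible $s^n$, with empirical distribution $q\in\mathcal Q$. Given the codebook and $m$, let $Y^n\sim\prod_iV(\cdot|U_i(m),s_i)$. This is the output that $m$ would produce without replacements. Define the following probabilities over $Y^n$:
$$b_{mm}=\Pr\Big(m\text{ is not a candidate, or }\sum_i\phi\big(U_i(m)(s_i)\big)>n\Omega\Big),$$
$$b_{mk}=\Pr\big(k\text{ is a candidate and }m\text{ does not beat }k\big),\qquad k\neq m.$$
Each $b_{mk}$ depends on the codebook only through $U^n(m)$ and $U^n(k)$. If a replacement occurs for $m$, then $b_{mm}=1$. Otherwise, $Y^n$ has the law of the actual output. Therefore every codebook satisfies
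$$P_{e|s^n}\le\frac1N\sum_{m,k}b_{mk}.\tag{3}$$

We now average over codewords. Below, $c>0$ depends only on $\delta$ and the ranges of $j$, $d$ and $\phi$.

The pairs $(U_i(m),Y_i)$ are independent across $i$. The total score of $m$ has mean $n\,\mathbb E_{p,q}\,j\ge n(R+2\delta)$, and its total cost has mean $n\phi(p,q)\le n(\Omega-\delta)$. By Hoeffding's inequality,
$$\mathbb E\,b_{mm}\le2e^{-cn}.\tag{4}$$

For $k\ne m$, the codeword $U^n(k)$ is independent of $(U^n(m),Y^n)$. By (1), $\mathbb E\,2^{\sum_ij(U_i(k),y_i)}=1$ for every $y^n$. Markov's inequality bounds the probability that $k$ is a candidate, and gives
$$\mathbb E[b_{mk}\mid U^n(m)]\le2^{-n(R+\delta)}.\tag{5}$$

For random codes, let $\gamma$ be the codebook. By (3)–(5), the probability of error is at most $2e^{-cn}+N2^{-n(R+\delta)}$, which tends to zero. Thus $\mathbb C^\star\ge\mathsf R^\star_{low}$.

For deterministic codes, one more estimate is needed. Given $U^n(k)=v^n$, with $k\neq m$, the variables $d(U_i(m),v_i,Y_i)$ are independent. By (2), their sum has mean at least $\sum_i(\Lambda-l(s_i)+\delta)\ge n\delta$. Hoeffding's inequality bounds the probability that $m$ does not beat $k$, and gives
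$$\mathbb E[b_{mk}\mid U^n(k)]\le e^{-cn}.\tag{6}$$
By (3)–(6) and Lemma 3 with $Z_m=U^n(m)$, a single codebook satisfies
$$P_{e|s^n}\le|\mathcal S|\Big((2n+2)e^{-cn}+N2^{-n(R+\delta)}+\frac{4n^2}N\Big)$$
for all admissible $s^n$. The right side tends to zero, so $\mathbb C\ge\mathsf R_{low}$. ∎

### Part 1: Upper Bound

Suppose that random codes achieve $R$ under the average input constraint. Fix $q\in\mathcal Q$ and $0<t<1$. Let $M$ be the uniform message, and let $S^n$ be i.i.d. according to $q_t=(1-t)q+t\mathbf 1_{s_0}$. By the law of large numbers, $S^n$ is admissible with probability tending to one (with probability one if $\Lambda=0$). Hence the probability of error tends to zero, and the expected cost per letter is at most $\Omega+o(1)$.

Let $U_i\in\mathcal U$ be the map $s\mapsto f_{\gamma,i}(M,S^{i-1},s)$, and let $p_n$ be the average of the laws of $U_1,\dots,U_n$. The state $S_i$ is independent of $(\gamma,M,S^{i-1},Y^{i-1})$. It follows that the expected cost per letter equals $\phi(p_n,q_t)$, and that $(\gamma,M,Y^{i-1})-U_i-Y_i$ is a Markov chain. By Fano's inequality and the concavity of $I(\cdot,q_t)$,
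$$nR-o(n)\le I(M;Y^n|\gamma)\le\sum_iI(\gamma,M,Y^{i-1};Y_i)\le\sum_iI(U_i;Y_i)\le nI(p_n,q_t).$$
Pass to a limit point of $p_n$ as $n\to\infty$, and then to a limit point as $t\to0$. This gives $p$ with $\phi(p,q)\le\Omega$ and $R\le I(p,q)$. Since $q\in\mathcal Q$ was arbitrary, $R\le\mathsf R^\star_{up}$. ∎

### Part 3

If $\Omega\ge\max_x\phi(x)$, every $p$ meets the cost conditions. Then $\mathsf R^\star_{low}=\mathsf R^\star_{up}$, and part 1 determines $\mathbb C^\star$.

If some $V^\xi$ is non-symmetrizable, so is $V$, by Section 1.1.3. Then $\widetilde\Lambda\equiv+\infty$ and $\mathsf R_{low}=\mathsf R^\star_{low}$. Part 2 and $\mathbb C\le\mathbb C^\star$ now give $\mathbb C=\mathbb C^\star$.

If this value were zero, some $q$ would have $I(p,q)=0$ for the uniform $p$. Then $\sum_sq(s)V(y|u,s)$ would not depend on $u$, so $J(s|u)=q(s)$ would symmetrize $V$, a contradiction. ∎

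# Appendix B. The Degraded Broadcast Channel: Proof of Theorem 5

### Part 1: Inner Bound

We use superposition coding [4]. Fix $p$ and $\xi$, and let
$$R_1<\min_qI_q(U_1;Y_1|U_2),\qquad R_2<\min_qI_q(U_2;Y_2).$$
If one of these minima is zero, give the corresponding message a single value and omit its decoding steps. Since $\mathbb C_B^\star$ is closed, it suffices to achieve such pairs.

For strictly positive conditional pmfs $B_0,B_1,B_2$, define on the support of $p$ the scores
$$j_r=\log\frac{B_r(u_2|y_r)}{p(u_2)}\quad(r=1,2),\qquad j_0=\log\frac{B_0(u_1|u_2,y_1)}{p(u_1|u_2)}.$$
The mean of each score is linear in $q$ and concave in its conditional pmf. As in Appendix A.1, the suprema of these means are at least $I_q(U_2;Y_r)$ and $I_q(U_1;Y_1|U_2)$, respectively. By degradedness, $I_q(U_2;Y_1)\ge I_q(U_2;Y_2)$. The minimax theorem therefore provides $B_0,B_1,B_2$ and $\delta>0$ such that, for all $q$,
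$$\mathbb E_q\,j_r\ge R_2+2\delta\quad(r=1,2),\qquad \mathbb E_q\,j_0\ge R_1+2\delta.$$

*Codebook Generation and Encoding:* Draw independent sequences $U_2^n(m_2)$ according to $\prod_ip(u_{2,i})$. Given these, draw independent sequences $U_1^n(m_1,m_2)$ according to $\prod_ip(u_{1,i}|U_{2,i}(m_2))$. The codebook is the shared randomness. At time $i$, send $\xi(U_{1,i}(m_1,m_2),U_{2,i}(m_2),s_i)$.

*Decoding:* Receiver $r$ looks for the unique $m_2$ whose total $j_r$-score is at least $n(R_2+\delta)$. Using its estimate of $m_2$, receiver 1 then looks for the unique $m_1$ whose total $j_0$-score is at least $n(R_1+\delta)$.

*Analysis of Probability of Error:* Fix $s^n$. As in (4), the true messages fail a test with exponentially small probability, uniformly in $s^n$. A wrong $U_2^n$ is independent of the outputs. A wrong $U_1^n$ attached to the true $m_2$ is conditionally independent of $Y_1^n$ given $U_2^n(m_2)$. In each case, 2 raised to the total score has mean at most one. By Markov's inequality and the union bound, a wrong message passes with probability $O(2^{-n\delta})$. ∎

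### Part 1: Outer Bound and Equality

The converse follows the standard argument [20]. Take random codes achieving $(R_1,R_2)$, fix $q$, and let $S^n$ be i.i.d. according to $q$. Each receiver's error depends only on its own marginal channel, so we may assume that $Y_2^n$ is obtained by passing $Y_1^n$ through $D$.

Let $U_{1,i}\in\mathcal U$ be the map $s\mapsto f_{\gamma,i}(M_1,M_2,S^{i-1},s)$, and let $U_{2,i}=(\gamma,M_2,Y_1^{i-1})$. This pair is independent of $S_i$. Moreover, $(M_1,U_{2,i})-U_{1,i}-Y_{1,i}$ and $Y_2^{i-1}-U_{2,i}-Y_{2,i}$ are Markov chains. By Fano's inequality,
$$nR_1-o(n)\le I(M_1;Y_1^n|\gamma,M_2)=\sum_iI(M_1;Y_{1,i}|U_{2,i})\le\sum_iI(U_{1,i};Y_{1,i}|U_{2,i}),$$
$$nR_2-o(n)\le I(M_2;Y_2^n|\gamma)\le\sum_iI(\gamma,M_2,Y_2^{i-1};Y_{2,i})\le\sum_iI(U_{2,i};Y_{2,i}).$$
Choose the time index uniformly and include it in $U_2$. With $X=U_1(S)$, this gives
$$R_1\le I_q(U_1;Y_1|U_2)+o(1),\qquad R_2\le I_q(U_2;Y_2)+o(1).$$

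To pass to the limit, let $\pi=p(\cdot|U_2)\in\mathcal P(\mathcal U)$. Both informations are continuous functions of the mean of the vector $(\pi,H_\pi(Y_2),I_\pi(U_1;Y_1))$. Such means lie in the convex hull of a fixed compact subset of a Euclidean space. This hull is compact, and each of its points is a finite mixture. A limit point is therefore realized by a finite $U_2$, and $(R_1,R_2)\in\bigcup_{p,\xi}\mathcal R(p,\xi,q)$. This union is closed, by the same compactness and the reduction to strategies in Section 1.1.3. Since $q$ was arbitrary, $\mathbb C_B^\star\subseteq\mathsf R_{out}$.

Under condition $\mathscr T$, the bounds meet, because
$$\mathsf R_{out}\subseteq\bigcup_{p\in\mathcal D}\mathcal R(p,\xi,q^*)=\bigcup_{p\in\mathcal D}\bigcap_q\mathcal R(p,\xi,q)=\mathsf R_{in}.$$
∎

### Part 2

We use Ahlswede's prefix construction [1], with Lemma 3 supplying the elimination step. Under either hypothesis, deterministic codes achieve some pair $(R_1',R_2')$ with $R_2'>0$. Under the second hypothesis, this follows from part 3 of Theorem 4, applied to $W_2$ with zero costs.

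Take such a code of length $\nu=\lceil\sqrt n\,\rceil$ as a prefix. Denote its messages by $(m_1',m_2')$, where $m_2'$ takes $N$ values, and its second decoder by $g_2$. Then $n^2/N\to0$.

Receiver 1 can also recover $m_2'$. Given $y_1^\nu$, it outputs the most probable value of $g_2(\widetilde Y^\nu)$, where $\widetilde Y^\nu\sim\prod_iD(\cdot|y_{1,i})$. Whenever this output is wrong, $g_2(\widetilde Y^\nu)$ is wrong with probability at least $\frac12$. Its probability of error is thus at most twice that of receiver 2.

Now consider any pair achieved by random codes. Take such a code of length $n-\nu$, with probability of error at most $\alpha\to0$, and draw $N$ independent codes $Z_1,\dots,Z_N$ from it. Let $b_{mm}(s^n)$ be the probability of error of $Z_m$ under the last $n-\nu$ states, and let $b_{mk}=0$ for $k\ne m$. Lemma 3 gives $N$ fixed codes whose average probability of error is at most $|\mathcal S|(\alpha+4n^2/N)$ for every $s^n$.

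Send $(m_1',m_2')$ with the prefix, and then send $(m_1,m_2)$ with the code numbered $m_2'$. User $r$ has the message $(m_r',m_r)$, so the code number is uniform. The resulting code is deterministic, its probability of error tends to zero uniformly in $s^n$, and its rates tend to the given pair. Hence $\mathbb C_B^\star\subseteq\mathbb C_B$. The reverse inclusion holds by definition. ∎
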